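\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\real}{\mathbb R}
\newcommand{\I}[1]{\mathbb I\{#1\}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hL}{\widehat L}
\newcommand{\hl}{\widehat\ell}
\newcommand{\tF}{\widetilde F}
\newcommand{\ghost}{\textsc{GhostExp3}}

\title{The minimax regret of adversarial contextual bandits\\ with general loss models}
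\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$-armed contextual bandits with i.i.d.\ contexts from a known distribution, where in each round an adversary picks the loss function of every arm from a class $\G$. For \emph{every} symmetric convex class of bounded functions, we determine the minimax regret over $T$ rounds, in the worst case over finitely supported context distributions, up to logarithmic factors in $K$ and $T$. It equals $\sup_\rho\min\{\rho T,\sqrt{KT\dim_K(\rho)}\}$, where $\dim_K$ is a new scale-sensitive dimension of $\G$. This rate is determined neither by the fat-shattering dimension nor by the stochastic version of the problem. For losses within $\eps$ of a $d$-dimensional linear function, it is $\sqrt{KdT}+\eps T+\min\{\eps\sqrt d\,T,\sqrt{\eps K}\,d^{1/4}T^{3/4}\}$, capped at $T$. This answers the main open question of Neu and Olkhovskaya (2020) with a rate that improves on the one they asked for. We also attain their proposed rate in polynomial time.
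\end{abstract}

\section{Introduction}

A common way to solve a contextual bandit problem is to keep one regression model per action. In supervised learning, the price of a choice of model is well understood: it is governed by the fat-shattering dimension of the function class \citep{ABCH97}. This paper asks for the corresponding statement under bandit feedback, when the loss functions may change arbitrarily over time.

This problem was introduced for linear models by \citet{NO20}. Assuming i.i.d.\ contexts from a known distribution, they ran exponential weights separately at every context and analyzed the result at a single independent \emph{ghost sample}. They obtained regret of order $\sqrt{KdT}$ for linear losses, and $(Kd)^{1/3}T^{2/3}+\eps\sqrt d\,T$ for losses that are linear up to an error $\eps$. Their main open question was whether $\sqrt{KdT}+\eps\sqrt{\min\{K,d\}}\,T$ is possible, as suggested by the stochastic results of \citet{LSW20} and \citet{FR20}. They also proposed extending their approach to general loss models. Later work sharpened the linear bounds \citep{LWL21,DLWZ23}, removed the knowledge of the context distribution \citep{LWZ23}, and treated kernels \citep{NOV24}. In our notation, the bound of \citet{LWZ23} under misspecification is of order $(Kd)^2\sqrt T+\eps\sqrt{Kd}\,T$.

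For a general class, the available tools leave a polynomial gap. Suppose that the fat-shattering dimension at the relevant scale is $d$. Placing an independent bandit problem on each shattered point gives a lower bound of $\sqrt{KdT}$. Running \textsc{Exp4} \citep{ACFS02} on a cover of the greedy policies gives roughly $K\sqrt{dT}$, because a policy is described by $K$ functions. The \textsc{Exp4} rate can now be attained with an optimization oracle \citep{BH26}, but this does not tell us for which loss models it is optimal. The decision-estimation coefficient \citep{FKQR21,FRSS22,CFHQRX24} applies to all convex models. However, its upper and lower bounds differ by an estimation term, such as the logarithm of the number of policies, and in contextual problems that term carries the dependence on the class.

Our main result closes the gap for every symmetric convex class. The answer is given by a dimension that asks whether a sample can be split into $K$ groups so that the class can fit random signs on any one group \emph{while staying near zero on all the others}. We derive three consequences.
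\begin{itemize}
\item Classes with the same fat-shattering dimension can have different regret. On an interval, Lipschitz losses cost $K^{1/3}T^{2/3}$, while losses of bounded variation cost $K^{2/3}T^{2/3}$.
\item Adversarial losses can be polynomially harder than stochastic ones, even for a convex class.
\item For nearly-linear losses, the overhead $\eps\sqrt K\,T$ can be replaced by its geometric mean with $\sqrt{KdT}$, plus $\eps T$. Together with the alternative overhead $\eps\sqrt d\,T$, this is optimal. It was known that amplification of $\eps$ can be avoided at a larger statistical cost, by \textsc{Exp4} or, in regression, by the method of \citet{ACK24}. Our bound gives the entire trade-off.
\end{itemize}

The algorithm replaces the single ghost sample by $m$ of them, and so interpolates between the method of \citet{NO20} and \textsc{Exp4}. It borrows several ideas. The loss estimators are minimax linear estimators in the sense of \citet{Don94}, tuned to the current distribution in the spirit of \citet{LG21}. Competing with a compressed description of the comparator appears in \citet{DVR18}, and \citet{BH26} use a pool of auxiliary contexts for a different purpose. Our analysis passes through an offset Rademacher process \citep{LRS15}, and both of our bounds use a version of Pisier's argument for bounding the Rademacher projection \citep[Chapter~2]{Pis89}.

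Section~\ref{sec:prelim} defines the problem, Section~\ref{sec:main} states the algorithm and the results, and Section~\ref{sec:analysis} contains the main proofs. Section~\ref{sec:disc} discusses limitations and open questions.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $\|x\|_M^2=x^\top Mx$, and $M^+$ is the pseudoinverse of $M$. The symbols $\sigma_i$ denote independent uniform signs. The letter $C$ and the symbols $O$, $\Omega$, $\Theta$ stand for or hide universal constants only.

\section{Preliminaries}\label{sec:prelim}

Let $\X$ be a set and $K\ge2$. A \emph{loss model} is a nonempty class $\G\subseteq[-1,1]^\X$ that is convex, symmetric ($\G=-\G$) and closed under pointwise limits. We write $\G^K$ for the set of functions $f$ on $\X\times[K]$ with $f(\cdot,a)\in\G$ for all $a$. The learner knows $\G$, the horizon $T$ and a distribution $\D$ on $\X$. In each round $t=1,\dots,T$:
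\begin{enumerate}
\item the adversary, knowing the past interaction, chooses $\ell_t\in\G^K$;
\item a context $X_t\sim\D$ is drawn independently and shown to the learner;
\item the learner chooses $A_t\in[K]$;
\item the learner observes $Y_t\in[-1,1]$, whose conditional mean is $\ell_t(X_t,A_t)$.
\end{enumerate}
The noise in $Y_t$ is chosen by the adversary and may be absent. The regret is
\[
R_T=\sup_{\pi:\X\to[K]}\E\Bigl[\sum_{t=1}^T\bigl(\ell_t(X_t,A_t)-\ell_t(X_t,\pi(X_t))\bigr)\Bigr],
\]
and the \emph{minimax regret} is
\[
R_T^*(\G)=\sup_{\D}\ \inf_{\text{learner}}\ \sup_{\text{adversary}}R_T .
\]
To avoid questions of measurability, $\D$ ranges over finitely supported distributions, except in Theorem~\ref{thm:eff}. None of our bounds depends on the size of the support. Convexity is a natural requirement, since an adversary can realize convex combinations by randomizing. We write $\E_t$ for the expectation given the first $t-1$ rounds and $\ell_t$.

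\section{Algorithms and main results}\label{sec:main}

When describing and analyzing the algorithm, we restrict all functions to the support of $\D$. Fix an integer $m\ge1$. A \emph{ghost sequence} is a list $\omega=((x_1,a_1),\dots,(x_m,a_m))$ of context-action pairs, and we write
\[
\omega(f)=\frac1m\sum_{i=1}^mf(x_i,a_i).
\]
For a deterministic policy $\pi$, let $Q^\pi$ be the law of the sequence with i.i.d.\ contexts $x_i\sim\D$ and actions $a_i=\pi(x_i)$. Let $\Q$ be the convex hull of these laws. Our algorithm runs exponential weights over ghost sequences, constrained to $\Q$. It therefore pays for describing the comparator on $m$ random contexts only.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: \ghost}\\
\textbf{Parameters:} number of ghost samples $m$, learning rate $\eta\in(0,1/2]$.\\
\textbf{Initialization:} $Q_1$ is the average of $Q^\pi$ over all deterministic policies.\\
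\textbf{For} $t=1,\dots,T$:
\begin{enumerate}
\item Set $\pi_t(a|x)=Q_t(a_1=a\mid x_1=x)$. Observe $X_t$, play $A_t\sim\pi_t(\cdot|X_t)$, and observe $Y_t$.
\item Let $\|f\|_{\pi_t}^2=\E_{x\sim\D}\sum_a\pi_t(a|x)f(x,a)^2$. For each $\omega$, let $f_{t,\omega}$ attain the \emph{bonus}
\[
c_t(\omega)=\max_{f\in\G^K}\Bigl\{\omega(f)-\frac{\|f\|_{\pi_t}^2}{4\eta}\Bigr\},
\qquad\text{and set}\qquad
\hL_t(\omega)=\frac{f_{t,\omega}(X_t,A_t)\,Y_t}{2\eta}-c_t(\omega).
\]
\item Set $Q_{t+1}=\arg\min_{Q\in\Q}\bigl\{\eta\,\E_{\omega\sim Q}[\hL_t(\omega)]+\KL(Q\|Q_t)\bigr\}$.
\end{enumerate}
\end{minipage}}
\end{center}
Every $Q_t$ has the same support as $Q_1$, so all the probabilities $\pi_t(a|x)$ are positive.

\subsection{General loss models}

\begin{definition}\label{def:dim}
A list of contexts $x_1,\dots,x_n$, with repetitions allowed, together with a partition of $[n]$ into possibly empty groups $I_1,\dots,I_K$, is a \emph{$\rho$-witness} if
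\begin{equation}\label{eq:witness}
\sum_{k=1}^K\E_\sigma\Bigl[\min_{g\in\G}\sum_{i=1}^n\bigl(g(x_i)-\rho\,\sigma_i\I{i\in I_k}\bigr)^2\Bigr]\le\frac{\rho^2n}{4}.
\end{equation}
The \emph{split dimension} $\dim_K(\rho)$ is the supremum of the lengths of all $\rho$-witnesses, and is zero if there are none.
\end{definition}

With a single nonempty group, this is an average-case form of fat-shattering. With several groups, a function needs to fit signs on only part of the sample, but must leak little information onto the rest. Since $\G$ is closed under scaling by factors in $[0,1]$, the dimension is nonincreasing in $\rho$. It vanishes for $\rho>2$. Our main result is the following.

\begin{theorem}\label{thm:main}
For any loss model $\G$, any $K\ge2$ and any $T\ge1$, let
\[
\Psi=\sup_{\rho>0}\ \min\Bigl\{\rho T,\ \sqrt{KT\dim_K(\rho)}\Bigr\}.
\]
Then
\[
\frac{\Psi}{C\log^2(2K)}\ \le\ R_T^*(\G)\ \le\ C\,\Psi\log^3(2KT).
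\]
When $\Psi>0$, the upper bound is attained by \ghost{} with $m=\lfloor4\Psi^2/(KT)\rfloor+1$ and $\eta=\Psi/(2KT)$.
\end{theorem}

As a first example, suppose that $\G$ lies in a $d$-dimensional linear space. Let $P$ be the orthogonal projection in $\real^n$ onto the restriction of this space to a witness. The left side of \eqref{eq:witness} is at least $\rho^2(n-\operatorname{tr}P)$, so $\dim_K(\rho)\le4d/3$ and we recover the rate $\sqrt{KdT}$. The next two classes both have fat-shattering dimension of order $1/\rho$.

\begin{proposition}\label{prop:tv}
Let $\X=[0,1]$ and $T\ge K^2$. For the class of $1$-Lipschitz functions into $[-1,1]$, we have $\Psi=\Theta(K^{1/3}T^{2/3})$. For the class of functions into $[-1,1]$ of total variation at most one, we have $\Psi=\Theta(K^{2/3}T^{2/3})$.
\end{proposition}

Call an adversary \emph{stochastic} if it uses the same loss function in every round. Such adversaries are not enough to prove Theorem~\ref{thm:main}.

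\begin{proposition}\label{prop:sep}
For every $K\ge2$ and $T=K^6$, there is a loss model with $R_T^*(\G)=\Omega(T/\log^2(2K))$ whose minimax regret against stochastic adversaries is $O(T(\log K/K)^{1/4})$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:examples}.

\subsection{Nearly-linear losses}

For a finite set $\X\subset\real^d$ and $\eps\in[0,1]$, consider the loss model of all $g:\X\to[-1,1]$ such that $\max_x|g(x)-\langle x,\theta\rangle|\le\eps$ for some $\theta\in\real^d$. Let $R_T^*(d,\eps)$ be the supremum of its minimax regret over all such $\X$.

\begin{theorem}\label{thm:lin}
For all $K\ge2$, $d\ge1$, $T\ge1$ and $\eps\in[0,1]$, let
\[
\Phi=\min\Bigl\{T,\ \sqrt{KdT}+\eps T+\min\bigl\{\eps\sqrt d\,T,\ \sqrt{\eps K}\,d^{1/4}T^{3/4}\bigr\}\Bigr\}.
\]
Then $\Phi/(C\log^{5/2}(2K))\le R_T^*(d,\eps)\le C\Phi\sqrt{\log K}$.
\end{theorem}

The term of order $T^{3/4}$ is the geometric mean of $\sqrt{KdT}$ and $\eps\sqrt K\,T$. Thus $\Phi$ is never of larger order than the rate proposed by \citet{NO20}. It is smaller by a factor of order $\sqrt{\min\{K,d\}}$ when $K\sqrt{d/T}\le\eps\le1/\sqrt{\min\{K,d\}}$. The proposed rate itself can be reached efficiently with one ghost sample, as we show in Appendix~\ref{app:eff}.

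\begin{theorem}\label{thm:eff}
Let $\D$ be any distribution on the unit ball of $\real^d$, available through a sampling oracle. Suppose that on its support $|\ell_t(x,a)|\le1$ and $|\ell_t(x,a)-\langle x,\theta_{t,a}\rangle|\le\eps$, with $\|\theta_{t,a}\|_2\le R$, for known $\eps$ and $R\ge1$. There is an algorithm running in time polynomial in $K,d,T,R$ with
\[
R_T\le5\sqrt{KdT\log K}+5\eps\sqrt{\min\{K,d\}}\,T+4 .
\]
\end{theorem}

\section{Analysis}\label{sec:analysis}

We begin with two general lemmas. The first bounds the regret of \ghost{} by its average bonus $B_t=\E_{\omega\sim Q_t}[c_t(\omega)]$.

\begin{lemma}\label{lem:ghost}
\ghost{} satisfies $R_T\le\frac{m\log K}{\eta}+5\sum_{t=1}^T\E[B_t]$.
\end{lemma}

\begin{proof}
Fix $t$ and $\omega$, and abbreviate $c=c_t(\omega)\in[0,1]$ and $f^*=f_{t,\omega}$. By first-order optimality, every $f\in\G^K$ satisfies
\[
\omega(f)-\frac{\langle f^*,f\rangle_{\pi_t}}{2\eta}\le\omega(f^*)-\frac{\|f^*\|_{\pi_t}^2}{2\eta}=c-\frac{\|f^*\|_{\pi_t}^2}{4\eta}.
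\]
We have $\E_t[f^*(X_t,A_t)Y_t]=\langle f^*,\ell_t\rangle_{\pi_t}$. Taking $f=\pm\ell_t$, and then $f=0$, gives
\begin{equation}\label{eq:moments}
\omega(\ell_t)-2c\le\E_t[\hL_t(\omega)]\le\omega(\ell_t),
\qquad
\eta\,\E_t[\hL_t(\omega)^2]\le\frac{\|f^*\|_{\pi_t}^2}{2\eta}+2\eta c^2\le3c.
\end{equation}
Moreover, $\eta\hL_t(\omega)\ge-1/2-\eta\ge-1$.

Fix a comparator $\pi$. The distribution $Q_{t+1}$ is the information projection onto $\Q$ of the distribution proportional to $Q_te^{-\eta\hL_t}$. The Pythagorean inequality gives
\[
\KL(Q^\pi\|Q_{t+1})\le\KL(Q^\pi\|Q_t)+\eta\E_{Q^\pi}[\hL_t]+\log\E_{Q_t}[e^{-\eta\hL_t}].
\]
A uniformly random policy agrees with $\pi$ on any $m$ contexts with probability at least $K^{-m}$, so $\KL(Q^\pi\|Q_1)\le m\log K$. Using $e^{-z}\le1-z+z^2$ for $z\ge-1$ and summing over $t$,
\[
\sum_t\bigl(\E_{Q_t}[\hL_t]-\E_{Q^\pi}[\hL_t]\bigr)\le\frac{m\log K}\eta+\eta\sum_t\E_{Q_t}[\hL_t^2].
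\]
The means of $\omega(\ell_t)$ under $Q_t$ and $Q^\pi$ are the conditional expected losses of the learner and of $\pi$ in round $t$. Taking expectations and applying \eqref{eq:moments} completes the proof.
\end{proof}

To bound $B_t$, fix the round and write $\bar\pi=\pi_t$ and $\|\cdot\|=\|\cdot\|_{\pi_t}$. A draw from $Q_t$ can be made by first drawing a random deterministic policy $\pi$, which satisfies $\Prob[\pi(x)=a]=\bar\pi(a|x)$, and then drawing $\omega\sim Q^\pi$. Let $P_\pi(f)=\E_{x\sim\D}[f(x,\pi(x))]$. By Cauchy--Schwarz,
\[
P_\pi(f)-\frac{\|f\|^2}{8\eta}\le2\eta\,\E_{x\sim\D}\Bigl[\frac1{\bar\pi(\pi(x)|x)}\Bigr],
\]
and the right side has mean $2\eta K$ over $\pi$. Hence
\begin{equation}\label{eq:split}
B_t\le2\eta K+\E\Bigl[\max_{f\in\G^K}\Bigl\{\omega(f)-P_\pi(f)-\frac{\|f\|^2}{8\eta}\Bigr\}\Bigr].
\end{equation}

The second lemma says that the linear part of a $\G$-valued function of independent variables is close to a small multiple of $\G$. This is Pisier's idea, adapted to arbitrary product spaces. The proof is in Appendix~\ref{app:lin}.

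\begin{lemma}\label{lem:lin}
Let $\zeta_1,\dots,\zeta_n$ be independent and finitely valued, let $F=F(\zeta_1,\dots,\zeta_n)$ take values in $\G$, and let $F^{\rm lin}=\sum_i(\E[F|\zeta_i]-\E[F])$. For an integer $s\ge1$, set $\delta=2s^22^{-s}$. There is a function $\tF=F^{\rm lin}+e$ of the same variables, taking values in $4s^2\G$, such that for all $x\in\X$ and $i\in[n]$:
\begin{enumerate}
\item[(a)] $\E[e(x)|\zeta_i]=0$ and $\E[e(x)^2]\le\delta^2\,\E[F(x)^2]$;
\item[(b)] $\E[e(x)^2|\zeta_i]\le9\delta^2$;
\item[(c)] $\E[\tF(x)^2]\le\E[F(x)^2]$, provided that $\delta\le1$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}: the upper bound}

The main step is to turn a large average bonus into a long witness. Let $\Lambda=\log(2KT)$.

\begin{lemma}\label{lem:bonus}
If $\dim_K(\rho)<m/4$, then $B_t\le C(\eta K\Lambda^2+\rho\Lambda^3+1/T)$ in every round.
\end{lemma}

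\begin{proof}
\emph{Step 1: the influence of one ghost sample.}
Given $\pi$, the pairs in $\omega$ are i.i.d. Symmetrizing \eqref{eq:split} therefore gives $B_t\le2\eta K+2U$, where
\[
U=\E\Bigl[\max_{f\in\G^K}\Bigl\{\frac1m\sum_{i=1}^m\sigma_if(x_i,\pi(x_i))-\frac{\|f\|^2}{16\eta}\Bigr\}\Bigr]\ge0.
\]
The objective is strictly concave and separates over arms. Let $F_a\in\G$ be the component of the maximizer for arm $a$. It is an odd function of the signed measure that places mass $\sigma_i$ on each $x_i$ with $\pi(x_i)=a$. Define
\[
h_{\pi,x}=\E[\sigma_1F_{\pi(x)}\mid\pi,x_1=x]\in\G.
\]
By oddness and exchangeability,
\begin{equation}\label{eq:level1}
\E[F_a|\pi]=0,\qquad\E[F_a\mid\pi,x_i,\sigma_i]=\I{\pi(x_i)=a}\,\sigma_ih_{\pi,x_i}.
\end{equation}
With $x,x'\sim\D$ independent of each other and of $\pi$, set
\[
\Gamma=\E[h_{\pi,x}(x)],\qquad\chi=\E\bigl[\bar\pi(\pi(x)|x')\,h_{\pi,x}(x')^2\bigr].
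\]
At the maximizer, the linear term in $U$ has mean $\Gamma$. By Bessel's inequality and \eqref{eq:level1}, the squared norm has mean at least $m\chi$. Consequently,
\begin{equation}\label{eq:chi}
U\le\Gamma\qquad\text{and}\qquad m\chi\le16\eta\Gamma.
\end{equation}
We may assume that $\Gamma\ge2/T$ and $\Gamma\ge2^{16}\eta K\Lambda^2$, since otherwise we are done.

\emph{Step 2: normalizing the influences.}
We have $\Gamma\le1/T+\int_{1/T}^1\Prob[h_{\pi,x}(x)\ge u]\,du$. So there is a $\Delta\in[1/T,1]$ such that $\beta=\Prob[h_{\pi,x}(x)\ge\Delta]$ satisfies $\beta\Delta\ge\Gamma/(2\Lambda)$. Let $J=\lceil1/\beta\rceil$, so that
\begin{equation}\label{eq:J}
J/\Delta\le4\Lambda/\Gamma\le2\Lambda T.
\end{equation}
Call $(\pi,x)$ \emph{good} if $h_{\pi,x}(x)\ge\Delta$ and $\bar\pi(\pi(x)|x)\ge\beta/(2K)$. The second condition fails with probability at most $\beta/2$, so a random pair is good with probability at least $\beta/2$. Set $\alpha_{\pi,x}=\Delta/h_{\pi,x}(x)\in(0,1]$ for good pairs, and $\alpha_{\pi,x}=0$ otherwise.

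In $F_a$, replace each $\sigma_i$ by $\sigma_i\tau_i$, where the $\tau_i$ are conditionally independent signs with means $\alpha_{\pi,x_i}$, and average over $\tau$. The result still lies in $\G$, and it satisfies \eqref{eq:level1} with $\alpha_{\pi,x}h_{\pi,x}$ in place of $h_{\pi,x}$. Apply Lemma~\ref{lem:lin} to it, conditionally on $\pi$, with $\zeta_i=(x_i,\sigma_i)$. Choose $s=O(\Lambda)$ so that $\delta\le1/(34\sqrt K\Lambda T)$. We obtain
\[
\tF_a=\sum_{i:\pi(x_i)=a}\sigma_i\,\alpha_{\pi,x_i}h_{\pi,x_i}+e_a\ \in\ 4s^2\G.
\]

\emph{Step 3: a random witness.}
Take $KJ$ independent copies of $(\pi,(x_i,\sigma_i)_{i\le m})$, arranged in $K$ rows of $J$ copies. For a sample point $z$ of any copy, write $x_z$, $\sigma_z$ and $h_z$ for its context, sign and influence. For each arm $a$, let $\Z_a$ be the list of all sample points that are good and that the policy of their own copy sends to $a$. Partition $\Z_a$ into groups $I_1,\dots,I_K$ by rows. Neither the list nor the partition depends on the signs. The expected total length of the lists is
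\begin{equation}\label{eq:N}
N=\sum_a\E|\Z_a|\ge KJm\beta/2\ge Km/2.
\end{equation}

Fix $a$. Let $g_k\in\G$ be the average of $\tF_a/(4s^2)$ over the copies in row $k$, and let $\rho'=\Delta/(4s^2J)$. For each $z'\in\Z_a$,
\[
\frac{g_k(x_{z'})}{\rho'}-\sigma_{z'}\I{z'\in I_k}
=\sum_{z\in I_k,\,z\ne z'}\sigma_z\frac{h_z(x_{z'})}{h_z(x_z)}+\frac1\Delta\sum_{j=1}^Je_a^{(k,j)}(x_{z'}).
\]
Let $\Err_a$ be the sum of the squares of these quantities over $k$ and $z'$, averaged over all signs. Then
\begin{equation}\label{eq:err}
\Err_a\le\frac2{\Delta^2}\sum_{z\ne z'\in\Z_a}h_z(x_{z'})^2+\frac{2J}{\Delta^2}\sum_{z'\in\Z_a}\sum_{k,j}\E_\sigma\bigl[e_a^{(k,j)}(x_{z'})^2\bigr].
\end{equation}

We now sum over $a$ and take expectations. In the first sum, an ordered pair of sample points from different copies contributes at most $\chi$, by the definition of $\chi$. A pair from the same copy is counted only if $\pi(x_z)=\pi(x_{z'})$ and $z'$ is good. In that case $\bar\pi(\pi(x_z)|x_{z'})\ge\beta/(2K)$, so such a pair contributes at most $2K\chi/\beta\le2KJ\chi$. There are at most $(KJm)^2$ pairs of the first kind and $KJm^2$ of the second. By \eqref{eq:chi}, \eqref{eq:J} and \eqref{eq:N}, the first term of \eqref{eq:err} totals at most
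\[
\frac{6(KJm)^2\chi}{\Delta^2}\le1536\,Km\cdot\frac{\eta K\Lambda^2}{\Gamma}\le\frac N{16}.
\]
For the second term, condition on the policy and the context of $z'$, which determine whether $z'\in\Z_a$. Each squared error then has mean at most $9\delta^2$ by Lemma~\ref{lem:lin}(b), whether or not it belongs to the copy containing $z'$. So the second term totals at most $18NK\delta^2J^2/\Delta^2\le N/16$.

It follows that $\sum_a\E[\,|\Z_a|-4\Err_a]\ge N/2\ge Km/4$. For some arm and some realization of the policies and contexts, we thus have $|\Z_a|-4\Err_a\ge m/4$. This list is a $\rho'$-witness of length at least $m/4$. By the hypothesis and monotonicity, $\rho'<\rho$. Finally, \eqref{eq:J} gives $\Gamma\le16s^2\Lambda\rho'=O(\rho\Lambda^3)$.
\end{proof}

We can now prove the upper bound. By the definition of $\Psi$,
\[
\dim_K(\rho)\le\frac{\Psi^2}{KT}\qquad\text{for all }\rho>\Psi/T.
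\]
Suppose first that $\Psi^2<KT$. Then there is no $\rho$-witness for any $\rho>\Psi/T$. A single context with $|g(x)|\ge\rho$ for some $g\in\G$ would be such a witness. Hence all losses are bounded by $\Psi/T$, and every algorithm has regret at most $2\Psi$.

Otherwise, the stated parameters satisfy $m\le5\Psi^2/(KT)$ and $\dim_K(2\Psi/T)<m/4$. They also satisfy $\eta\le1/2$, since $\Psi\le2T$. Lemmas~\ref{lem:ghost} and~\ref{lem:bonus} give $R_T\le10\Psi\log K+O(\Psi\Lambda^3+1)=O(\Psi\Lambda^3)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: the lower bound}

Fix a $\rho$-witness of length $n$. It suffices to prove a lower bound of order $\min\{\rho T,\sqrt{KnT}\}/\log^2(2K)$. The adversary will secretly assign one group to each arm. In every round, it will subtract from the losses whatever a learner who knew the assignment could predict. The assignment then remains perfectly hidden, so the learner has no way to direct its exploration.

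\paragraph{Preparing the functions.}
Let $F_k\in\G$ attain the $k$th minimum in \eqref{eq:witness}, as a function of $(\sigma_i)_{i\in I_k}$, and let $u_{k,i}=\E[F_k(x_i)^2]$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:energy}
\sum_{k,i}u_{k,i}\le\frac94\rho^2n,\qquad\sum_k\sum_{i\in I_k}\E[\sigma_iF_k(x_i)]\ge\frac{\rho n}2.
\end{equation}
Apply Lemma~\ref{lem:lin} with $s=O(\log(2K))$ and $\delta^2\le1/K$ to obtain $\tF_k=F_k^{\rm lin}+e_k\in4s^2\G$. By parts (a) and (c), the second inequality in \eqref{eq:energy} also holds for $\tF_k$, and $\E[\tF_k(x_i)^2]\le u_{k,i}$.

The variable $F_k^{\rm lin}(x_i)$ is a Rademacher sum of variance at most $u_{k,i}$. Integrating Hoeffding's tail bound shows that $\E[(F_k^{\rm lin}(x_i)^2-2u_{k,i}\log(4K))_+]\le u_{k,i}/K$. Together with part (a), this gives nonnegative functions $r_{k,i}$ of $\sigma$ such that
\begin{equation}\label{eq:envelope}
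\tF_k(x_i)^2\le4u_{k,i}\log(4K)+r_{k,i},\qquad\E[r_{k,i}]\le4u_{k,i}/K.
\end{equation}

\paragraph{The adversary.}
Let $X_t=x_{i_t}$, where $i_t$ is uniform on $[n]$. Draw $\sigma\in\{\pm1\}^n$ and an independent uniform permutation $W$ of $[K]$. We bound the average regret over $(W,\sigma)$, so we may take the learner to be deterministic. Let $H_t=(i_\tau,A_\tau,Y_\tau)_{\tau\le t}$. The adversary plays
\[
\ell_t(\cdot,a)=-\kappa\Bigl(\tF_{W(a)}-\E\bigl[\tF_{W(a)}\,\big|\,W,H_{t-1}\bigr]\Bigr),
\qquad
\kappa=\min\Bigl\{\frac1{8s^2},\ \sqrt{\frac{Kn}{648\,\rho^2T\log(4eK)}}\Bigr\},
\]
and returns $Y_t\in\{\pm1\}$ with the required mean. These losses lie in $\G$ by convexity and symmetry.

Given $(W,H_{t-1})$, the pair $(i_t,A_t)$ is independent of $\sigma$. Therefore $Y_t$ is a fair sign given $(W,H_{t-1},i_t,A_t)$. It follows that the learner's expected loss is zero and that $H_T$ is independent of $W$. Also, given $W$ and the past, the likelihood of each observation involves the signs of one group only. So the groups of signs remain independent given $(W,H_t)$.

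\paragraph{Little is learned about the signs.}
The relative entropy of a sign with mean $y$ with respect to a fair sign is at most $y^2$. By the chain rule for mutual information, and since a variance is at most a second moment,
\[
I(\sigma;H_T|W)\le\sum_t\E[\ell_t(X_t,A_t)^2]\le\kappa^2\sum_t\E[\tF_{W(A_t)}(X_t)^2].
\]
The pair $(W(A_t),i_t)$ is uniform on $[K]\times[n]$, and $i_t$ is independent of $\sigma$. Use \eqref{eq:envelope}, bounding $r_{W(A_t),i_t}$ by $\sum_kr_{k,i_t}$. This yields
\[
I(\sigma;H_T|W)\le\kappa^2T\cdot\frac{4\log(4eK)}{Kn}\sum_{k,i}u_{k,i}\le\frac{9\kappa^2\rho^2T\log(4eK)}K\le\frac n{72}.
\]
Fix $t$ and write $\hat\sigma_i=\E[\sigma_i|W,H_{t-1}]$. Pinsker's inequality and the prior independence of the signs give
\begin{equation}\label{eq:pinsker}
\sum_i\E[\hat\sigma_i^2]\le2\sum_iI(\sigma_i;H_{t-1}|W)\le2I(\sigma;H_T|W)\le\frac n{36}.
\end{equation}

\paragraph{The comparator.}
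At an index $i\in I_k$, the comparator plays $W^{-1}(k)$ if $\sigma_i=1$. Otherwise it plays $W^{-1}(k')$ for a fixed $k'\ne k$. Since the losses depend on $i$ only through $x_i$, this defines a randomized policy on contexts. Plays of the second kind contribute zero in expectation, because the losses are centered and the groups are conditionally independent. By \eqref{eq:energy}, \eqref{eq:pinsker} and Cauchy--Schwarz, the comparator's expected loss in round $t$ is
\[
-\frac\kappa{2n}\sum_k\sum_{i\in I_k}\E\bigl[(\sigma_i-\hat\sigma_i)\tF_k(x_i)\bigr]\le-\frac\kappa2\Bigl(\frac\rho2-\frac16\cdot\frac{3\rho}2\Bigr)=-\frac{\kappa\rho}8.
\]
The average regret is thus at least $\kappa\rho T/8$. Some fixed $(W,\sigma)$ and some deterministic comparator attain at least this average. Substituting the value of $\kappa$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lin}}

\paragraph{Upper bound.}
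Here we can bound the bonus directly. Let $\phi(x,a)\in\real^{Kd}$ hold $x$ in its $a$th block, and let $\Sigma$ be its second-moment matrix under $\D$ and $\bar\pi$. Each $f\in\G^K$ is uniformly within $\eps$ of some $\langle\phi,\theta\rangle$, and then $\|\theta\|_\Sigma\le\|f\|+\eps$. With $\xi=\omega(\phi)-P_\pi(\phi)$, we get
\[
\omega(f)-P_\pi(f)\le2\eps+\|\xi\|_{\Sigma^+}(\|f\|+\eps).
\]
Given $\pi$, the vector $\xi$ is an average of $m$ centered i.i.d.\ terms. Hence $\E\|\xi\|_{\Sigma^+}^2\le\operatorname{tr}(\Sigma^+\Sigma)/m\le Kd/m$, and \eqref{eq:split} gives
\[
B_t\le2\eta K(1+d/m)+2\eps+\eps\sqrt{Kd/m}.
\]
Optimizing $\eta$ in Lemma~\ref{lem:ghost} yields
\[
R_T=O\Bigl(\sqrt{K(d+m)T\log K}+\eps T+\eps T\sqrt{Kd/m}\Bigr).
\]
If the optimal $\eta$ exceeds $1/2$, the same bound follows from $R_T\le2T$. The choice $m=1+\lfloor\eps\sqrt{dT}\rfloor$ gives the bound involving $T^{3/4}$.

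For the other bound, take $m=1$. Let $\Sigma_a$ be the $a$th diagonal block of $\Sigma$, and let $p_a=\E_{x\sim\D}[\bar\pi(a|x)]$. Then
\[
f(x,a)\le\eps+\|x\|_{\Sigma_a^+}\bigl(\|f\|+\eps\sqrt{p_a}\bigr).
\]
For $(x,a)\sim Q_t$, we have $\E\|x\|_{\Sigma_a^+}^2\le Kd$ and $\E[p_a\|x\|^2_{\Sigma_a^+}]\le d$. The definition of the bonus now gives $B_t\le\eta Kd+\eps+\eps\sqrt d$, and hence $R_T=O(\sqrt{KdT\log K}+\eps\sqrt d\,T)$.

\paragraph{Lower bound.}
We exhibit witnesses and apply Theorem~\ref{thm:main}. The $d$ basis vectors, in one group, form a $1$-witness, so $\Psi\ge\min\{T,\sqrt{KdT}\}$. Now let $\eps>0$. Any list of distinct contexts is an $\eps$-witness, so a large enough $\X$ gives $\Psi\ge\eps T$.

For the last term we use a direct sum of the nearly orthogonal systems of \citet{DKWY20} and \citet{LSW20}. Let $b\in[d]$ and $\nu=\sqrt{4\log(2K)/b}$, and suppose that $\nu<1$. By Hoeffding's inequality and a union bound over random sign vectors, there are $K$ unit vectors in $\real^b$ whose pairwise inner products are at most $\nu$ in absolute value. Place a copy of this system in each of $\lfloor d/b\rfloor$ orthogonal subspaces, and let $I_k$ collect the $k$th vector of every copy. For $\rho=\min\{1,\eps/\nu\}$, the function $x_i\mapsto\rho\sigma_i\I{i\in I_k}$ is within $\eps$ of the linear function with parameter $\rho\sum_{i\in I_k}\sigma_ix_i$. Thus $\dim_K(\rho)\ge Kd/(2b)$, and
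\[
\Psi=\Omega\Bigl(\min\Bigl\{T,\ \eps T\sqrt{b/\log(2K)},\ K\sqrt{dT/b}\Bigr\}\Bigr).
\]
If $\nu\ge1$, this already follows from $\Psi\ge\eps T$.

Let $b^*=K\sqrt{dT}/(\eps T)$, so that $\eps T\sqrt{b^*}=\sqrt{\eps K}\,d^{1/4}T^{3/4}$. If $b^*<1$, this quantity is below $\eps T$ and there is nothing more to prove. Otherwise take $b=\min\{d,\lfloor b^*\rfloor\}$, for which $K\sqrt{dT/b}\ge\eps T\sqrt b$. The best of the three constructions therefore has $\Psi=\Omega(\Phi/\sqrt{\log(2K)})$. \qed

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} reduces the adversarial contextual bandit problem to a question about the geometry of the loss model, with no reference to time or exploration. To our knowledge, it is the first characterization of this problem for general classes that is tight up to logarithmic factors in $K$ and $T$. It also says how many ghost samples to use: about as many as the split dimension at the critical scale.

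The result has limits. \ghost{} is not computationally efficient in general, and we do not know whether the rate of Theorem~\ref{thm:lin} can be attained in polynomial time. Our algorithms need access to the context distribution and knowledge of the loss model, including $\eps$. The lower bound uses noisy feedback and an adversary that reacts to past observations. Proposition~\ref{prop:sep} shows that fixed losses would not suffice, and it leaves open the minimax regret against oblivious adversaries. Finally, our extraction of witnesses and our lower bound both use the fact that each arm has its own function from a common class. Characterizing models in which the arms share parameters is a natural next step.

\appendix

\section{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

Write the Hoeffding decomposition $F=\sum_{j=0}^nF_j$, where $F_j$ collects the components involving exactly $j$ variables. At each $x$ these terms are orthogonal, and $F_1=F^{\rm lin}$. For $\lambda\in[0,1]$, the function $T_\lambda F=\sum_j\lambda^jF_j$ is the average of $F$ when each variable is independently resampled with probability $1-\lambda$. Thus $T_\lambda F$ takes values in $\G$.

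Markov's inequality for polynomials states that $|p'(0)|\le4s^2\max_{[0,1/2]}|p|$ whenever $p$ has degree at most $s$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu$ on $[0,1/2]$, of total variation at most $4s^2$, with $\int p\,d\mu=p'(0)$ for all such $p$. Set
\[
\tF=\int T_\lambda F\,d\mu(\lambda)=\sum_jb_jF_j,\qquad b_j=\int\lambda^j\,d\mu(\lambda).
\]
Then $\tF\in4s^2\G$ by symmetry, convexity and closedness. We have $b_j=\I{j=1}$ for $j\le s$, and $|b_j|\le\delta$ for $j>s$. Hence $e=\sum_{j>s}b_jF_j$, and (a) and (c) follow from orthogonality.

For (b), let $A$ be the average of $F(x)$ over $\zeta_i$, and let $B=F(x)-A$, so that $|A|\le1$ and $|B|\le2$. Freeze $\zeta_i$, and let $A_j$ and $B_j$ be the Hoeffding components of $A$ and $B$ in the remaining variables. Then $F_j(x)=A_j+B_{j-1}$, so
\[
e(x)=\sum_{j>s}b_jA_j+\sum_{j>s}b_jB_{j-1}.
\]
Given $\zeta_i$, the two sums have $L_2$ norms at most $\delta$ and $2\delta$. \qed

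\section{Proofs of Propositions~\ref{prop:tv} and~\ref{prop:sep}}\label{app:examples}

\paragraph{Proposition~\ref{prop:tv}.}
Sort the points of a witness and form $\lfloor n/2\rfloor$ disjoint pairs of neighbors. Let $g_k$ be the minimizers in \eqref{eq:witness}. For one pair $(i,j)$, let $D_k$ be the difference between the two targets of $g_k$, and let $d_k=g_k(x_i)-g_k(x_j)$. The squared errors of $g_k$ on this pair sum to at least
\[
(D_k-d_k)^2/2\ge D_k^2/2-|D_k||d_k|.
\]
We have $\sum_k\E[D_k^2]=2\rho^2$ and $|D_k|\le2\rho$. Also, $D_k=0$ unless $I_k$ meets the pair. Let $V$ be the sum of $\E|d_k|$ over all pairs and over the groups that meet each pair. Then \eqref{eq:witness} gives
\[
\rho^2(n-1)/2-2\rho V\le\rho^2n/4,
\]
that is, $n\le2+8V/\rho$. For Lipschitz functions $V\le2$, and for functions of bounded variation $V\le K$.

Conversely, let $\rho\le1/2$. Lipschitz functions interpolate any signs at scale $\rho$ on $\lfloor1/(2\rho)\rfloor$ points spaced $2\rho$ apart. A function of variation one can have $\lfloor1/(2\rho)\rfloor$ spikes of height $\pm\rho$ and vanish elsewhere, which gives a witness with $K$ groups of this size. So $\dim_K(\rho)$ is of order $1/\rho$ and $K/\rho$, respectively, and the values of $\Psi$ follow. \qed

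\paragraph{Proposition~\ref{prop:sep}.}
Let $n=K^4$, so that $T=K^2n$. Take
\[
\X=[K]\times[n],\qquad\G=\Bigl\{g:\sum_{k=1}^K\max_j|g(k,j)|\le1\Bigr\}.
\]
The $K$ blocks $\{k\}\times[n]$ form a $1$-witness of length $Kn$. Thus $\Psi\ge T$, and Theorem~\ref{thm:main} gives the first claim.

Now let the loss function $\ell$ be fixed. Set $\gamma=C(\log K/K)^{1/4}$ for a large constant $C$; we may assume that $\gamma\le1/2$. Call $x$ \emph{frequent} if $\D(x)\ge\gamma/(Kn)$. The other contexts have total mass at most $\gamma$.

Assign an independent uniform arm to each context, and play the assigned arms for $\lceil\gamma T\rceil$ rounds. Each frequent context is expected to appear at least $\gamma^2K$ times. By the Chernoff and Azuma inequalities, with probability $1-O(1/K)$, every frequent context appears at least $\gamma^2K/2$ times, and the average of its first $\lceil\gamma^2K/2\rceil$ observations is within $\gamma$ of the true mean.

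\emph{Mark} arm $a$ in block $k$ if one of these averages for that arm and block exceeds $2\gamma$ in absolute value. On the event above, the definition of $\G$ implies that each arm is marked in at most $1/\gamma$ blocks. If more than $3K\log K$ frequent contexts in a block have $|\ell(x,a)|>3\gamma$, then one of them is assigned $a$ with probability at least $1-K^{-3}$. Therefore, with probability $1-O(1/K)$, at most $3K^3\log K$ frequent contexts have an unmarked arm with $|\ell(x,a)|>3\gamma$.

In the remaining rounds, run a separate anytime copy of \textsc{Exp3} at each context. Give it all arms if $\D(x)\ge1/n$. Otherwise give it the marked arms of its block and one unmarked arm, if there is one. There are at most $3Kn/\gamma$ available context-arm pairs in total. By Cauchy--Schwarz, the regret against the available arms is $O(\sqrt{TKn\log K/\gamma})=O(\gamma T)$. Restricting the arms costs at most $6\gamma$ per round, except on contexts of total mass at most $\gamma+3K^3\log K/n=O(\gamma)$. The first phase and the failure events also cost $O(\gamma T)$. \qed

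\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

The algorithm follows the template of \citet{NO20}, with bonuses that offset the bias as in \citet{LWL21} and \citet{LWZ23}. It plays
\[
\pi_t(a|x)\propto\exp\Bigl(-\eta\sum_{\tau<t}\hl_\tau(x,a)\Bigr),\qquad\eta=\sqrt{\frac{\log K}{6KdT}}\le\frac12.
\]

\paragraph{The estimator.}
Fix a round and let $X\sim\D$. Define $\Sigma_a=\E_X[\pi_t(a|X)XX^\top]$ and $p_a=\E_X[\pi_t(a|X)]$. By Hoeffding's inequality, shifted empirical averages over polynomially many oracle samples give positive definite matrices $S_a$ and numbers $\hat p_a$ such that
\[
\Sigma_a\preceq S_a\preceq\Sigma_a+(\eta/R)^2I,\qquad p_a\le\hat p_a\le p_a+1/K
\]
for all $a$, with probability at least $1-T^{-2}$. We analyze an idealized run in which failed estimates are replaced by valid ones. It coincides with the real run with probability at least $1-1/T$, so the two regrets differ by at most $4$.

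For each $(x,a)$, define $Z=\I{A_t=a}\,x^\top S_a^{-1}X_tY_t$ and $v=x^\top S_a^{-1}x$, and
\[
u=\begin{cases}\eps/(2\sqrt K\,\pi_t(a|x))&\text{if }K\le d,\\[2pt] \eps\sqrt{\hat p_av}&\text{if }K>d,\end{cases}
\qquad c=u+\eta v.
\]
Let $\bar Z$ be $Z$ clipped to $[-1/(2\eta),1/(2\eta)]$. Set $\hl_t(x,a)=\bar Z-c$ if $c\le1$, and $\hl_t(x,a)=-1$ otherwise. The policy can be evaluated at any context by replaying the earlier updates at that context, so the running time is polynomial.

\paragraph{Bias and variance.}
We have $\E_t[Z^2]\le v$, so clipping changes the mean by at most $\eta v/2$. Moreover,
\[
\E_t[Z]=\langle x,\theta_{t,a}\rangle-x^\top S_a^{-1}(S_a-\Sigma_a)\theta_{t,a}+b,
\]
where $b=x^\top S_a^{-1}y_a$ and $y_a=\E_X[\pi_t(a|X)X(\ell_t(X,a)-\langle X,\theta_{t,a}\rangle)]$. The matrix $M=S_a-\Sigma_a$ satisfies $MS_a^{-1}M\preceq M\preceq(\eta/R)^2I$. So the middle term is at most $\eta\sqrt v\le\eta(v+1)/2$ in absolute value.

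By Cauchy--Schwarz, $\|y_a\|_{S_a^{-1}}\le\eps\sqrt{p_a}$. Therefore
\[
|b|\le\eps\sqrt{p_av}\qquad\text{and}\qquad\E_X\sum_a\pi_t(a|X)\,b(X,a)^2\le\eps^2.
\]
Set $r=\sqrt K\,\pi_t(a|x)b^2/(2\eps)$ if $K\le d$ and $\eps>0$, and $r=0$ otherwise. In all cases $|b|\le u+r$, using the inequality of arithmetic and geometric means when $K\le d$. With $r'=r+\eps+\eta/2$, we obtain
\[
\ell_t-2c-r'\le\E_t[\hl_t]\le\ell_t+r',\qquad\E_t[\hl_t^{\,2}]\le2v+2,\qquad\eta\hl_t\ge-1.
\]
These inequalities also hold when $c>1$, because $|\ell_t|\le1$.

\paragraph{Regret.}
Under $\D$ and $\pi_t$, the mean of $v$ is at most $Kd$. The mean of $u$ equals $\eps\sqrt K/2$ if $K\le d$, and is at most $\eps\sqrt{2d}$ otherwise. Under \emph{any} policy, the mean of $r$ is at most $\E_X\sum_ar(X,a)$, which is at most $\eps\sqrt K/2$ if $K\le d$ and is zero otherwise. Applying the exponential-weights inequality at each context and averaging over $\D$ gives
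\[
R_T\le\frac{\log K}\eta+\eta T(4Kd+3)+5\eps\sqrt{\min\{K,d\}}\,T+4.
\]
Since $4Kd+3\le6Kd$, the choice of $\eta$ completes the proof. \qed

\end{document}
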